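# Elimination and Closure are Enough: Optimal Triangulations for Graphical Models with Deterministic Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartels and Bilmes showed that when a graphical model has deterministic variables, vertex elimination can miss the optimal state space by an unbounded factor. They proposed to recover the optimum by also searching over ancestral edges. In this paper, we show that the worst-case loss is $q^{n-o(n)}$ on $n$ variables of cardinality $q$, and that ancestral edges do not always recover the optimum. We then prove that no search over extra edges is needed. Every triangulation has a closure, computable by minimum cuts. When the cardinalities are powers of one integer, the closure is a best triangulation containing the given one, so the closure of some elimination graph is optimal. For arbitrary cardinalities, a polynomial time rule turns a suitable elimination order into an optimal triangulation, although finding the optimum is NP-hard even if the moral graph is already triangulated. We also give an exact $1.7347^n$ algorithm for the first case and, for all cardinalities, an algorithm that finds a state space of at most $n\cdot\mathrm{OPT}^4$ in time polynomial in the input size and the optimum $\mathrm{OPT}$.

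## 1 INTRODUCTION

The cost of junction tree inference is governed by the triangulation on which it runs, and the usual measure of that cost is the total state space of the maximal cliques. If all variables are hidden and stochastic, some minimal triangulation is optimal, so it suffices to search over elimination orders [2, 16].

Deterministic variables change this. Such a variable costs nothing in a clique that holds its parents, so enlarging a clique can make it cheaper. Bartels and Bilmes [2, 3, 4] gave a five-variable network, with cardinalities $\eta$ and $\eta^2-1$, on which every elimination order loses a factor of order $\eta$. Their main positive statement ([2, Theorem 37], [3, Theorem 10]) is that the optimum can be reached by adding a suitable set of *ancestral edges* before eliminating. The choice of that set is left to search, and they ask whether fewer edges can be considered. They also suggest, without developing it, adding edges after elimination [2, Section 7.1.2].

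Other work exploits determinism by changing the width measure or the inference algorithm. Functional treewidth [20] and closure tree-width [1] refine treewidth using functional dependencies, and causal treewidth [9, 10] is based on replicating functional tables. Here we keep the objective and the search space of [2] unchanged. As far as we know, the results of [2, 3, 4] are the strongest previous ones for this problem.

In this paper, we improve both the negative and the positive statement. We determine the worst-case loss of elimination up to lower order terms in the exponent, and we show by a nine-variable example that the ancestral edge theorem is false as stated. Our main result (Theorems 15 and 17) replaces it with a stronger conclusion: *the extra edges need not be searched for, because they can be computed from an elimination order in polynomial time.* The key fact is that the bags of a tree decomposition can be replaced, independently of one another, by their cheapest supersets, and the result is again a tree decomposition.

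Section 2 fixes notation and collects known results. Section 3 gives the lower bounds for elimination, with and without ancestral edges. Section 4 develops closure and proves the main result. Section 5 shows that the distinction it makes between cardinalities is necessary. Section 6 derives exact and approximate algorithms, and Section 7 concludes.

## 2 BACKGROUND

A **network** is a directed acyclic graph on a set $V$ of $n$ vertices, each marked stochastic or deterministic. Each vertex $v$ has a **cardinality** $\kappa(v)\ge1$, and $\kappa(U)=\prod_{v\in U}\kappa(v)$. Observed variables may be given cardinality 1. The **family** $\mathrm{fam}(v)$ consists of $v$ and its parents. The **moral graph** $G$ is the undirected graph obtained by completing every family. Sections 4 and 6 use only that families are cliques, so there $G$ may also be any supergraph of the moral graph. We write $N(X)$ for the set of vertices outside $X$ with a neighbor in $X$ in $G$.

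A **triangulation** is a graph $H\supseteq G$ on $V$ with no chordless cycle of length at least four. It is **minimal** if it contains no other triangulation.

**Definition 1** ([2, 3]). *A vertex $v\in C$ is **determined** in $C$ if it is deterministic and $\mathrm{fam}(v)\subseteq C$, and is **free** in $C$ otherwise. The **state space** $S(C)$ is the product of the cardinalities of the free vertices of $C$. For a triangulation $H$, let $S(H)$ be the sum and $W(H)$ the maximum of $S(K)$ over the maximal cliques $K$ of $H$.*

Eliminating a vertex completes its neighborhood and deletes it. The **elimination graph** $\mathcal E_\alpha(G)$ is $G$ together with all edges created by eliminating in the order $\alpha$. An order is **perfect** for a graph if it creates no edges. We set
$$\mathrm{OPT}=\min_H S(H),\qquad W^*=\min_H W(H),\qquad \mathrm{ELIM}=\min_\alpha S(\mathcal E_\alpha(G)).$$

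A **separation** is a pair $(A,B)$ with $A\cup B=V$ and no edge of $G$ between $A\setminus B$ and $B\setminus A$. A **tree decomposition** is a tree with a **bag** $B_t\subseteq V$ at each node. Every vertex and edge of $G$ must lie in a bag, and the nodes whose bags contain a given vertex must form a subtree. The following facts are standard (see [11]).

**Theorem 2.**

*(a) Completing the bags of a tree decomposition gives a triangulation whose maximal cliques are the inclusion-maximal bags. Every triangulation has a **clique tree**, a decomposition whose bags are its maximal cliques, each used once. There are at most $n$ of these.*

*(b) For a tree edge $st$, let $A_s$ and $A_t$ be the unions of the bags on its two sides. Then $(A_s,A_t)$ is a separation and $A_s\cap A_t=B_s\cap B_t$.*

*(c) Given pairwise adjacent connected sets of vertices, some bag meets them all.*

*(d) Given nonnegative vertex weights, there is a bag $\Omega$ such that each component of $G-\Omega$ has at most half of the total weight.*

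**Theorem 3** ([16, 19]).

*(a) Two vertices are adjacent in $\mathcal E_\alpha(G)$ if and only if they are joined by a path of $G$ whose interior vertices precede both. Each maximal clique of $\mathcal E_\alpha(G)$ consists of its first vertex and the later neighbors of that vertex.*

*(b) If $\alpha$ is perfect for a triangulation $H$, then $\mathcal E_\alpha(G)\subseteq H$. Every minimal triangulation is an elimination graph.*

## 3 ELIMINATION

This section measures how much elimination can lose. It is first shown that the loss can be nearly the size of the full joint table, and that it stays exponential in sparse binary networks. It is then shown that ancestral edges do not always close the gap.

### 3.1 THE LARGEST POSSIBLE GAP

**Theorem 4.** *Let $q\ge2$ and $n\ge9$. Every network with $n$ variables of cardinality $q$ has $\mathrm{ELIM}/\mathrm{OPT}\le q^n$. Some such network, whose moral graph is triangulated, has*
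$$\mathrm{ELIM}/\mathrm{OPT}\ge q^{\,n-3\sqrt n-3}.$$

*Proof.* List the maximal cliques of a triangulation along a rooted clique tree, parents first. Each clique after the first is incomparable with the union of its predecessors. Since $q^a+q^b\le q^c$ whenever $a,b<c$, induction gives $\sum_K q^{|K|}\le q^n$. This proves the upper bound.

For the lower bound, take $h=\lceil\sqrt n\rceil$ stochastic roots $r_1,\dots,r_h$. Split a set $X$ of $n-h-1$ deterministic vertices into $h$ nonempty groups of size at most $\sqrt n$, and make $r_i$ the only parent of group $i$. Add one deterministic vertex $z$ with parent set $X$. In $G$ the set $X\cup\{z\}$ is a clique and each root is adjacent only to its group, so $G$ is triangulated. The complete graph shows that $\mathrm{OPT}\le q^h$.

In any order, let $x$ be the first vertex of $X\cup\{z\}$. Only roots precede it, and eliminating them creates no edges. Thus $x$ and its later neighbors form a clique consisting of $X\cup\{z\}$ and at most one root. This clique is maximal, because no earlier vertex is adjacent to $z$. All groups but at most one are free in it, so $\mathrm{ELIM}\ge q^{\,n-h-1-\sqrt n}$. Dividing by $q^h$ gives the claim. □

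The vertex $z$ has many parents, but an exponential loss does not depend on this.

**Theorem 5.** *There is a constant $c>0$ and there are infinitely many binary networks, with in-degree and out-degree at most 3, for which $\mathrm{OPT}=2$ and $\mathrm{ELIM}\ge2^{cn}$.*

*Proof.* Take a connected cubic expander on $m$ vertices. Its treewidth is $\Omega(m)$ [15]. Number its vertices so that each but the first has an earlier neighbor, and direct the edges from earlier to later. Replace every arc $x\to x'$ by a path $x\to y\to y'\to x'$, so that $n=4m$. Make the unique root stochastic and all other vertices deterministic. The complete graph has state space 2, which is optimal.

Since $G$ contains a subdivision of the expander, every elimination graph has a maximal clique $K$ of size $\Omega(n)$. Let $v$ be its first vertex. By Theorem 3(a), each other vertex of $K$ is joined to $v$ by a path of $G$ with no interior vertex in $K$. Suppose that $K$ contains the first three vertices $x,y,y'$ of a subdivided arc. The only neighbors of $y$ in $G$ are $x$ and $y'$, so $v\in\{x,y,y'\}$.

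Start at any vertex of $K$ and step to a parent as long as the current vertex is determined in $K$. Within four steps we either meet a free vertex of $K$ or visit five vertices of $K$ on a directed path. In the second case the five include a triple $x,y,y'$, and hence include $v$.

So every vertex of $K$ is reached, along at most four arcs, from $v$ or from a free vertex of $K$. One vertex reaches at most 121 vertices in this way. Hence $K$ has at least $|K|/121-1$ free vertices. □

### 3.2 ANCESTRAL EDGES ARE NOT ENOUGH

An **ancestral edge** joins a parent of a deterministic vertex $d$ to a child or undirected neighbor of $d$ [2, Definition 35]. Inserting extra edges during elimination is equivalent to inserting them at the start [2, Lemma 31]. The next theorem therefore contradicts [2, Theorem 37] and [3, Theorem 10]. The journal version [4] announces the same result; our claim concerns the definitions in [2, 3].

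**Theorem 6.** *For every $q\ge5$ there is a network with nine variables of cardinality $q$ that has the following property. If $G'$ is obtained from $G$ by adding edges that each have an end at a parent of a deterministic vertex, then no elimination graph of $G'$ is optimal.*

*Proof.* Let $p$ be a stochastic root with deterministic children $u$ and $v$. For $i=1,2$, add stochastic vertices $a_i,b_i,c_i$ and the arcs
$$u\to a_i,\qquad v\to b_i,\qquad a_i\to c_i,\qquad b_i\to c_i .$$
Let $H^*$ be the triangulation with maximal cliques $Q_i=\{p,u,v,a_i,b_i\}$ and $R_i=\{a_i,b_i,c_i\}$ for $i=1,2$. Its state space is $4q^3<q^4$.

We first show that $H^*$ is the only optimum. Suppose $S(H)\le4q^3$, so that each maximal clique of $H$ has at most three free vertices. Any set meeting $\{p,u,v\}$ has a free vertex there. It follows that $R_1$ and $R_2$ are maximal cliques of $H$. By Theorem 2(c), some maximal clique $K_i$ contains $a_i$, $b_i$ and a vertex of $\{p,u,v\}$. It has three free vertices and lies in $Q_i$.

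These four cliques already cost $4q^3$, so there are no others. The edges $ua_i$ and $vb_i$ must then lie in $K_i$. This forces $p\in K_i$, since otherwise $K_i$ would have four free vertices. Thus $H=H^*$.

Now suppose $H^*=\mathcal E_\alpha(G')$. Every edge added in $G'$ has $p$ as an end. By Theorem 3(a), $Q_1$ and $Q_2$ have different first vertices, so we may assume that the first vertex of $Q_1$ is not $p$. It is then an end of $a_1v$ or of $b_1u$, and neither is an edge of $G'$. By Theorem 3(a), the ends of that edge are joined by a path of $G'$ whose interior is nonempty and avoids $Q_1$.

However, the only neighbor of $a_1$ or $b_1$ outside $Q_1$ is $c_1$, and all neighbors of $c_1$ lie in $\{a_1,b_1,p\}$. No such path exists. □

The proof in [2] breaks at its Lemma 36, which asserts that an edge whose addition lowers the state space is ancestral. If a root has one deterministic and one stochastic child, joining the children lowers the state space from $q+q^2$ to $q^2$, and that edge is not ancestral. Theorem 6 concerns exact optimality only and does not exhibit a large loss.

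## 4 CLOSURE

We now show how to compute the extra edges. First, each vertex set is given a canonical cheapest superset. Next, these supersets are shown to fit together into a triangulation. Last, the resulting triangulation is compared with the optimum.

### 4.1 CLOSED SETS

**Lemma 7.** *For all $A,B\subseteq V$ we have $S(A\cup B)\,S(A\cap B)\le S(A)\,S(B)$. Equality holds if no edge of $G$ joins $A\setminus B$ to $B\setminus A$.*

*Proof.* We have $S(C)=\kappa(C)/\prod_d\kappa(d)$, where $d$ runs over the deterministic vertices with $\mathrm{fam}(d)\subseteq C$. The numerators on the two sides agree. For a family $F$, in indicator notation,
$$[F\subseteq A\cup B]+[F\subseteq A\cap B]\ \ge\ [F\subseteq A]+[F\subseteq B].$$
This is strict only if $F$ meets both $A\setminus B$ and $B\setminus A$. As $F$ is a clique, an edge then joins these two sets. □

So $\log S$ is submodular. The next definition and lemma are the standard construction of a largest minimizer [13].

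**Definition 8.** *A set $C$ is **closed** if $S(Y)>S(C)$ for every $Y\supsetneq C$. For any set $X$, let $S^*(X)=\min_{Y\supseteq X}S(Y)$.*

Equivalently, $S^*(X)$ is the least joint cardinality of a set of variables from which $X$ can be computed. It is thus in the spirit of the measures in [1, 20].

**Lemma 9.** *Every $X$ has a smallest closed superset $\mathrm{cl}(X)$, and $S(\mathrm{cl}(X))=S^*(X)$. Consequently $\mathrm{cl}$ is monotone and intersections of closed sets are closed.*

*Proof.* Let $M$ be inclusion-maximal among the supersets of $X$ with $S(M)=S^*(X)$. Then $M$ is closed. If $C\supseteq X$ is closed, then $S(M\cap C)\ge S(M)$, and Lemma 7 gives $S(M\cup C)\le S(C)$. Hence $M\subseteq C$. □

**Lemma 10.** *The following can be computed in polynomial time:*

*(a) $S^*(X)$ and $\mathrm{cl}(X)$, given $X$;*

*(b) a separation $(A,B)$ that minimizes $S(A\cap B)$ subject to $U_1\subseteq A$ and $U_2\subseteq B$, given $U_1$ and $U_2$.*

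*Proof.* One minimum cut minimizes a linear function of 0/1 variables subject to constraints of the form $x\le x'$ and to fixed values [17]. Put $w_v=\log\kappa(v)$ and $a_v=[v\in A]$. Then $\log S(A)$ is the minimum of
$$\sum_v w_va_v-\sum_{d\text{ deterministic}}w_dy_d$$
over 0/1 variables $y_d$ with $y_d\le a_p$ for all $p\in\mathrm{fam}(d)$. Fixing $a_v=1$ on $X$ and minimizing over all variables gives $S^*(X)$. Moreover, $v\in\mathrm{cl}(X)$ if and only if $S^*(X\cup\{v\})=S^*(X)$.

For (b), Lemma 7 gives $S(A\cap B)=S(A)S(B)/S(V)$. Encode $\log S(B)$ in the same way but with all variables complemented, so that $\ell_v=[v\notin B]$. The constraints keep the required form. The pair $(A,B)$ is a separation exactly when $\ell_v\le a_u$ whenever $u=v$ or $u$ is adjacent to $v$.

Both objectives are logarithms of positive integers of size at most $\kappa(V)^2$. Rounding the weights to $O(\log(n\kappa(V)))$ bits therefore still yields an exact minimizer. □

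### 4.2 CLOSING A TRIANGULATION

For a general closure operator, closing the bags of a decomposition destroys the subtree condition. The equality case of Lemma 7 prevents this here.

**Lemma 11.** *If $(A,B)$ is a separation and $C\supseteq A\cap B$ is closed, then $A\cup C$ is closed.*

*Proof.* Let $Z=A\cap B$. By Lemma 7, every $R\supseteq Z$ satisfies $S(R)=S(R\cap A)\,S(R\cap B)/S(Z)$. Let $Y\supsetneq A\cup C$, and put $Y'=C\cup(Y\cap B)$, which properly contains $C$. Applying the formula to $Y$, $A\cup C$, $Y'$ and $C$ gives
$$\frac{S(Y)}{S(A\cup C)}=\frac{S(Y\cap B)}{S(C\cap B)}=\frac{S(Y')}{S(C)}>1.\qquad\square$$

**Theorem 12.** *Replacing every bag $B_t$ of a tree decomposition by $\mathrm{cl}(B_t)$ gives a tree decomposition. For every tree edge $st$,*
$$\mathrm{cl}(B_s)\cap\mathrm{cl}(B_t)=\mathrm{cl}(B_s\cap B_t).$$

*Proof.* Fix an edge $st$ and let $Z=B_s\cap B_t=A_s\cap A_t$. By Lemma 11, $A_s\cup\mathrm{cl}(Z)$ is closed. It contains $B_s$, so it contains $\mathrm{cl}(B_s)$. Intersecting with $A_t$ gives
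$$\mathrm{cl}(B_s)\cap A_t\ \subseteq\ \mathrm{cl}(Z)\ \subseteq\ \mathrm{cl}(B_t).\tag{1}$$
Since $A_s\cup A_t=V$, (1) and its mirror image give the stated identity.

Vertices and edges remain covered, so only the subtree condition is left. Let $T_v$ be the subtree of nodes whose original bags contain $v$. Suppose $v\in\mathrm{cl}(B_s)$ with $s\notin T_v$, and let $t$ be the next node on the path from $s$ to $T_v$. Then $v\in A_t$, so $v\in\mathrm{cl}(B_t)$ by (1). Repeating this shows that $v$ lies in every closed bag on the path. □

**Definition 13.** *The **closure** $\mathrm{cl}(H)$ of a triangulation $H$ is obtained by completing $\mathrm{cl}(K)$ for every maximal clique $K$ of $H$. A network is **doubling** if $S(Y)\ge2S(C)$ whenever $C$ is closed and $Y\supsetneq C$.*

A network is doubling if its cardinalities are all powers of one integer $q\ge2$, with $q^0=1$ allowed, because $S(Y)/S(C)$ is then a power of $q$ greater than 1. This covers all binary networks, with or without observations. Networks with no deterministic variables are also doubling. The condition plays the role of the "fast" cost functions of Bodlaender and Fomin [6].

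### 4.3 WHEN CLOSURE IS ENOUGH

**Lemma 14.** *In a doubling network, let $H$ be a triangulation whose maximal cliques are closed, and let $C$ be a nonempty closed set. The maximal cliques of the induced subgraph $H[C]$ have total state space at most $S(C)$.*

*Proof.* List these cliques as $K_1,\dots,K_m$ along a rooted clique tree of $H[C]$, parents first. Each is the intersection of $C$ with a maximal clique of $H$, and so is closed. Put $U_j=K_1\cup\dots\cup K_j$.

For $j>1$, the set $Z=K_j\cap U_{j-1}$ is the intersection of $K_j$ with its parent. It is therefore closed, and is a proper subset of both $K_j$ and $U_{j-1}$. By Theorem 2(b), no edge joins $K_j\setminus Z$ to $U_{j-1}\setminus Z$. Lemma 7 and doubling give
$$S(U_j)=\frac{S(U_{j-1})\,S(K_j)}{S(Z)}\ \ge\ 2\max\{S(U_{j-1}),S(K_j)\}\ \ge\ S(U_{j-1})+S(K_j).$$
The lemma follows because $U_m=C$. □

**Theorem 15.** *Let $H\subseteq H'$ be triangulations of $G$.*

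*(a) The graph $\mathrm{cl}(H)$ is a triangulation, it can be computed in polynomial time, and $S(\mathrm{cl}(H))\le S(H)$.*

*(b) $W(\mathrm{cl}(H))\le W(H')$, and hence $S(\mathrm{cl}(H))\le n\,S(H')$.*

*(c) If the network is doubling, then $S(\mathrm{cl}(H))\le S(H')$. That is, $\mathrm{cl}(H)$ has the least state space among all triangulations containing $H$.*

*Proof.* Apply Theorem 12 to a clique tree of $H$. By Theorem 2(a), $\mathrm{cl}(H)$ is a triangulation, and each of its maximal cliques is $\mathrm{cl}(K)$ for some maximal clique $K$ of $H$. Lemmas 9 and 10 now give (a).

Such a $K$ lies in a maximal clique $K'$ of $H'$, so $S(\mathrm{cl}(K))=S^*(K)\le S(K')$. This gives (b).

For (c), assign each maximal clique $\mathrm{cl}(K)$ of $\mathrm{cl}(H)$ to one such $K'$. It is contained in $\mathrm{cl}(K')$, and so is a maximal clique of the subgraph of $\mathrm{cl}(H)$ induced on $\mathrm{cl}(K')$. By Lemma 14, the cliques assigned to $K'$ cost at most $S(\mathrm{cl}(K'))\le S(K')$ in total. Now sum over $K'$. □

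**Corollary 16.** *Every network has $W^*=\min_\alpha W(\mathrm{cl}(\mathcal E_\alpha(G)))$, and every doubling network has*
$$\mathrm{OPT}=\min_\alpha S(\mathrm{cl}(\mathcal E_\alpha(G))).$$
*Each minimum is attained by every perfect order of a triangulation that is optimal for the corresponding measure. It is also attained by the closure of some minimal triangulation.*

*Proof.* Take $H'$ optimal in Theorem 15 and use Theorem 3(b). □

For example, in the network of Theorem 6 the order $c_1,c_2,a_1,b_1,a_2,b_2,p,u,v$ creates the cliques $\{u,a_i,b_i\}$. Their closures are the sets $Q_i$, and the closure of the elimination graph is $H^*$. If all variables are stochastic with cardinality at least 2, every set is closed, and Corollary 16 reduces to [2, Theorem 18].

### 4.4 ARBITRARY CARDINALITIES

Without doubling, it can pay to merge closed cliques. The merges can also be read from an order.

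**Theorem 17.** *There is a polynomial time algorithm that takes any network and an order $\alpha$, and returns a triangulation $H_\alpha$ with $S(H_\alpha)\le S(\mathcal E_\alpha(G))$. For every network,*
$$\min_\alpha S(H_\alpha)=\mathrm{OPT}.$$

*Proof.* For a nonempty interval $I$ of the order $\alpha$, define
$$F(I)=\min\Big\{S^*(X\cup N(I))+\sum_{j=1}^mF(I_j)\Big\}.\tag{2}$$
The minimum is over all ways to cut $I$ into consecutive nonempty intervals $I_1,\dots,I_m,X$, with $m\ge0$, such that no edge of $G$ joins two different $I_j$. For fixed $I$ and $X$, the permitted cut points are the positions in $I\setminus X$ spanned by no edge of $G[I\setminus X]$. Choosing among them is a shortest path problem, so $F$ can be computed in polynomial time.

Every term of (2) has $N(I_j)\subseteq X\cup N(I)$. By induction, $F(I)$ is therefore the sum of $S^*$ over the bags of a tree decomposition of $G[I\cup N(I)]$ whose root bag contains $N(I)$: attach the decompositions for the $I_j$ to a new root with bag $X\cup N(I)$. Taking $I=V$ and applying Theorem 12 gives a triangulation of state space at most $F(V)$. Let $H_\alpha$ be the better of this triangulation and $\mathrm{cl}(\mathcal E_\alpha(G))$. The first claim follows from Theorem 15(a).

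Now root a clique tree of an optimal triangulation. Let $X_t$ be the part of $B_t$ outside the parent bag, with $X_t=B_t$ at the root. These sets are nonempty and partition $V$. Let $\alpha$ list them in postorder.

The union $D_t$ of the sets $X_s$ over the subtree at $t$ is an interval. It consists of the intervals of the children of $t$, followed by $X_t$. By Theorem 2(b), the intervals of different children are nonadjacent and $X_t\cup N(D_t)\subseteq B_t$. Induction in (2) gives $F(V)\le\sum_tS(B_t)=\mathrm{OPT}$. □

## 5 COMPLEXITY

The state space problem was shown to be NP-complete in [2] by a reduction from treewidth. That source of hardness disappears when $G$ is already triangulated, and for doubling networks Theorem 15 then solves the problem outright: $\mathrm{cl}(G)$ is optimal. Here it is shown that general cardinalities bring a second source of hardness.

**Theorem 18.** *Deciding whether $\mathrm{OPT}$ is at most a given integer is NP-complete for networks whose moral graph is triangulated, even if the cardinalities are written in unary.*

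*Proof.* A triangulation is a certificate, so the problem is in NP. We reduce from 3-PARTITION. Given positive integers $s_1,\dots,s_k$ in unary with sum $mB$, it is NP-hard to decide whether they can be split into $m$ groups of sum $B$ each [14].

For each $i$, create a set $P_i$ of $s_i$ stochastic roots of cardinality $2B+1$. Give every root its own deterministic child of cardinality $2B-1$, and let $Z$ be the set of these children. Add a binary deterministic vertex $y_i$ with parent set $P_i\cup Z$. The maximal cliques of $G$ are the sets $K_i=Z\cup P_i\cup\{y_i\}$. They meet pairwise in $Z$, so $G$ is triangulated.

Put $\sigma=(2B-1)^{mB}$ and $\rho=(2B+1)/(2B-1)$. A set that contains $Z$ and exactly $s$ roots has state space at least $\sigma\rho^s$, with equality if it is a union of sets $K_i$. The inequality $\rho s/(s+1)>1$ holds for integers $s\ge B$ and is reversed for $1\le s<B$. Hence, for positive integers $s$,
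$$\rho^s\ge (s/B)\,\rho^B,\quad\text{with equality only if } s=B.\tag{3}$$

In any triangulation, assign each $i$ to one maximal clique containing $K_i$. Call the sum of the $s_i$ assigned to a clique its load. The loads sum to $mB$. By (3), the state space is at least $m\sigma\rho^B$, and equality requires every nonzero load to be $B$.

Conversely, given a valid splitting, completing the union of the $K_i$ in each group gives a triangulation of state space exactly $m\sigma\rho^B$. This threshold is an integer of polynomial length. □

A triangulated graph is its own only minimal triangulation. So unless P = NP, no polynomial time operation on minimal triangulations can satisfy Theorem 15(c) for all cardinalities.

The same networks show that the factor $n$ in Theorem 15(b) has the right order. Take all $s_i=1$ and $B=k$, so that $n=3k$. The sets $K_i$ are closed, and so $S(\mathrm{cl}(G))=k\sigma\rho$. The complete graph has state space $\sigma\rho^k<e\sigma\rho$. The ratio exceeds $n/(3e)$.

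## 6 METHODS

Closure makes two methods from the theory of treewidth available for mixed networks. The first is exact, and the second runs in time polynomial in the cost of inference. Below, poly denotes a polynomial in the size of the input.

### 6.1 EXACT SEARCH

We may assume that $G$ is connected, since adding a stochastic vertex of cardinality 1 adjacent to all others changes no state space.

A **potential maximal clique** is a maximal clique of some minimal triangulation. Let $\Pi$ be the set of these. A **block** is either $V$, or a component $D$ of $G-Z$ with $N(D)=Z$ for some minimal separator $Z$. A pair $(D,\Omega)$ is **good** if $D$ is a block, $\Omega\in\Pi$, and $N(D)\subsetneq\Omega\subseteq D\cup N(D)$.

**Theorem 19** ([7, 8, 12]). *The good pairs can be listed from $\Pi$ in time $|\Pi|\,n^{O(1)}$, and for each of them the components of $G[D\setminus\Omega]$ are blocks. Every minimal triangulation has a clique tree produced by the following recursion, started at $D=V$: choose a good pair $(D,\Omega)$, make $\Omega$ the root bag, and recurse on the components of $G[D\setminus\Omega]$. The set $\Pi$ can be listed in time $O(1.7347^n)$, and also in time polynomial in $n$ and the number of minimal separators.*

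Every run of this recursion produces a tree decomposition, in which the root bag for a block $D\ne V$ meets its parent in $N(D)$. We cannot simply add up $S^*$ over its bags, because one closed bag may absorb another.

To account for this, define a **marking** of a tree decomposition. Each node $t$ is either **paid**, or **points** to one neighbor $s$ with $B_t\subseteq\mathrm{cl}(B_s\cap B_t)$. No two nodes may point to each other. The **price** of a marking is the sum of $S^*(B_t)$ over the paid nodes.

**Lemma 20.** *If $H$ is obtained by completing the bags of a tree decomposition, then the least price of a marking is $S(\mathrm{cl}(H))$.*

*Proof.* The maximal cliques of $\mathrm{cl}(H)$ are the inclusion-maximal closed bags. Following pointers from any node ends at a paid node, and the closed bags can only grow along the way. Thus every maximal clique is the closed bag of a paid node, and the price is at least $S(\mathrm{cl}(H))$.

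Conversely, for each maximal clique, pay one node whose closed bag equals it. For an unpaid node $t$, let $R_t$ be the nonempty set of paid nodes $r$ with $\mathrm{cl}(B_t)\subseteq\mathrm{cl}(B_r)$. Let $t$ point to the next node $s$ on a shortest path to $R_t$. By Theorem 12, $\mathrm{cl}(B_t)\subseteq\mathrm{cl}(B_s)$, and therefore $B_t\subseteq\mathrm{cl}(B_s\cap B_t)$.

If $s$ and $t$ pointed to each other, their closed bags would be equal and $R_s=R_t$. Each would then be closer to this set than the other, which is impossible. □

**Theorem 21.** *An optimal triangulation of a doubling network can be found in time $1.7347^n\cdot\mathrm{poly}$. It can also be found in time polynomial in the input size and the number of minimal separators of $G$.*

*Proof.* By Corollary 16, Theorem 19 and Lemma 20, $\mathrm{OPT}$ is the least price of a marked decomposition produced by the recursion. Let $F_0(D)$ be the least price for the subtree of a block $D$ when its root may not point to its parent. Let $F_1(D)$ be the least price when it may.

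Consider a good pair $(D,\Omega)$, and let $D_1,\dots,D_m$ be the components of $G[D\setminus\Omega]$. The root has three options.

1. It is paid. The price is $S^*(\Omega)+\sum_iF_1(D_i)$.
2. It points to child $j$, which is allowed if $\Omega\subseteq\mathrm{cl}(N(D_j))$. The price is $F_0(D_j)+\sum_{i\ne j}F_1(D_i)$.
3. It points to its parent, which is allowed if $D\neq V$ and $\Omega\subseteq\mathrm{cl}(N(D))$. The price is $\sum_iF_1(D_i)$.

Then $F_0(D)$ is the minimum over all good pairs $(D,\Omega)$ and options 1 and 2, and $F_1(D)$ is the minimum over all three options. Processing the blocks by increasing size computes $F_0(V)=\mathrm{OPT}$ in time $|\Pi|\cdot\mathrm{poly}$. Closing the bags of a minimizing decomposition gives an optimal triangulation. □

### 6.2 APPROXIMATE SEARCH

The next algorithm follows the balanced separator method of Robertson and Seymour [18], which Becker and Geiger [5] applied to state spaces without determinism. Adler [1] approximates closure tree-width in polynomial time for each fixed width. In our setting a cheap boundary can contain almost all of the vertices, so the algorithm branches only on the free vertices of its closure.

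**Theorem 22.** *For any network, a triangulation $H$ with $W(H)\le(W^*)^4$ can be found in time $(W^*)^4\cdot\mathrm{poly}$. In particular, $S(H)\le n\cdot\mathrm{OPT}^4$.*

*Proof.* We give a procedure with an integer parameter $k$ that takes time $k^3\cdot\mathrm{poly}$. If it succeeds, it returns $H$ with $W(H)\le k^4$, and it always succeeds when $k\ge W^*$. Trying $k=1,2,\dots$ then proves the theorem.

*The procedure.* A call receives a connected set $D$ with $S^*(N(D))\le k^3$. The first calls are on the components of $G$. Say that a set $Z$ is *acceptable* if it meets $D$, if $S^*(Z)\le k$, and if every component $D'$ of $G[D\setminus Z]$ has $S^*(N(D'))\le k^3$. Given an acceptable $Z$, create the bag $N(D)\cup(Z\cap D)$ and recurse on these components.

This builds a tree decomposition in at most $n$ calls. Lemma 7 implies $S^*(X\cup Y)\le S^*(X)S^*(Y)$, so every bag has $S^*\le k^4$. Theorem 12 turns the decomposition into the required triangulation.

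To look for $Z$, let $C=\mathrm{cl}(N(D))$, and let $U$ be the set of free vertices of $C$ with cardinality at least 2. Then $\kappa(U)=S(C)\le k^3$, so $2^{|U|}\le k^3$. For each $x\in D$, test the following candidates, and fail if none is acceptable:

- the set $\{x\}$;
- for each partition $U=U_1\cup U_2$, the set $A\cap B$, where $(A,B)$ is given by Lemma 10(b) for $U_1\cup\{x\}$ and $U_2\cup\{x\}$.

*Some candidate is acceptable when $k\ge W^*$.* Fix a triangulation whose maximal cliques all have state space at most $k$. Each vertex lies in one of them, so $S^*(\{x\})\le k$. If $S(C)\le k^2$, then $\{x\}$ is acceptable for every $x\in D$, because $N(D')\subseteq N(D)\cup\{x\}$. Assume from now on that $S(C)>k^2$.

For every separation $(A,B)$ with $Z=A\cap B$ we have
$$S\big((C\cap A)\cup Z\big)\le S(Z)\,\kappa(U\setminus B).\tag{4}$$
Indeed, a vertex determined in $Z$ is determined in the set on the left. So is a vertex of $C\setminus B$ that is determined in $C$, since its family lies in $C\cap A$.

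By Theorem 2(d), the fixed triangulation has a maximal clique $\Omega$ such that $\kappa(U\cap L)\le S(C)^{1/2}$ for every component $L$ of $G-\Omega$. This clique meets $D$. Otherwise $D$ lies in one such component $L$, and $N(D)\subseteq L\cup\Omega$. Then (4) for $(L\cup\Omega,V\setminus L)$ gives $S(C)=S^*(N(D))\le k\,S(C)^{1/2}$, contrary to $S(C)>k^2$.

Next, since $C$ is closed, (4) for $(V,\Omega)$ gives
$$\kappa(U)=S(C)\le S(C\cup\Omega)\le k\,\kappa(U\setminus\Omega).$$
Hence $\kappa(U\cap\Omega)\le k$.

Thus $U$ splits into the pieces $U\cap\Omega$ and $U\cap L$, each of joint cardinality at most $k^2$. If some piece has joint cardinality at least $k$, let it be $U_1$. Otherwise add pieces to $U_1$ until $\kappa(U_1)\ge k$. In both cases $k\le\kappa(U_1)\le k^2$, and so $U_2=U\setminus U_1$ has $\kappa(U_2)\le k^2$.

Choose $x\in\Omega\cap D$. Placing each component of $G-\Omega$ on the side of its piece gives a separation with separator $\Omega$ that meets the constraints for $x,U_1,U_2$. The separation $(A,B)$ found by the procedure for this choice therefore has $S(Z)\le k$ and $x\in Z$, where $Z=A\cap B$.

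A component $D'$ of $G[D\setminus Z]$ lies in $A\setminus B$ or in $B\setminus A$. In the first case, $N(D')\subseteq(C\cap A)\cup Z$ and $U\setminus B\subseteq U_1$, so (4) gives $S^*(N(D'))\le k^3$. The second case is symmetric. Hence $Z$ is acceptable. □

By Theorem 5, no method that returns an elimination graph of $G$ can offer a guarantee polynomial in $n$ and $\mathrm{OPT}$, whatever its running time.

## 7 CONCLUSION

This paper showed that elimination can lose a factor $q^{n-o(n)}$ on networks with deterministic variables, and that ancestral edges do not always recover the optimum. It then showed that a search over elimination orders alone is sufficient, provided that each order is followed by a polynomial time step. For doubling networks, and for the largest clique in any network, that step is closure. For total state space with arbitrary cardinalities, it is closure combined with an interval recurrence.

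It remains open to determine the second order term in the exponent of Theorem 4, to extend Theorem 21 to arbitrary cardinalities, and to lower the exponent 4 in Theorem 22. The methods have not been tested experimentally. Since closure never increases the state space, it can be applied to the output of any existing heuristic.
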